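# Posterior Consistency and Admissibility of Scale Invariant Relevance Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relevance vector machine was designed with a scale invariant prior on its $n+1$ precision parameters, and that prior gives an improper posterior. Among the scale invariant priors $\lambda^{a-1}$, only those with $-1/2<a<0$ can give a proper one. We ask whether these priors learn the regression function. We show that $\nu=-2a(n+1)$ acts as a number of degrees of freedom, whatever the kernel and the covariates. The posterior is always at least as dispersed as a $\chi^2_\nu$ law. When the error variance $\sigma^2$ is known, the posterior mean has risk exactly $\nu\sigma^2$ on pure noise, and it is admissible if and only if $\nu\le2$. Every fixed $a$ is inconsistent. For kernels such as the Gaussian and Laplace kernels, a sequence $a_n$ is consistent if and only if $a_n\to0$ and $\log|a_n|=o(n)$. The choice $a=-1/\{2(n+1)^2\}$ needs no tuning and satisfies sparse and kernel ridge oracle inequalities for every design.

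## 1. Introduction

Kernel methods fit a regression function to data $\{(y_i,x_i)\}_{i=1}^n$ by combining an intercept with the $n$ functions $k(\cdot,x_j)$, where $k$ is a reproducing kernel. There are more coefficients than observations, so some shrinkage is needed. The relevance vector machine (RVM) of Tipping (2001) supplies it by giving each coefficient a centered normal prior with its own precision $\lambda_j$.

Tipping (2001) and Figueiredo (2002) took the prior density of $\lambda_j$ to be $1/\lambda_j$. This choice has no scale to be tuned, and it is unaffected when a basis function is multiplied by a constant. All the power priors $\lambda_j^{a-1}$ share this invariance, while no proper prior has it. Dixit and Roy (2021) proved that a power prior gives an improper posterior unless $a\in(-1/2,0)$, which rules out the original choice $a=0$. Their sufficient conditions cover only proper priors on the $\lambda_j$. Dixit and Roy (2022) later recovered an improper prior by replacing all the precisions with a single one.

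The interval $(-1/2,0)$ thus contains all that remains of the scale invariant RVM. To our knowledge, nobody has asked what its priors do statistically. In this article we ask whether they learn the regression function, and which of them should be used.

The answer is governed by the number $\nu=-2a(n+1)$. In several exact senses, the model behaves like a linear model with a flat prior on $\nu$ coefficients, although $\nu$ need not be an integer and does not involve the kernel. Every fixed $a$ therefore overfits, however smooth the kernel is. We characterize the sequences $a_n$ that are consistent and the values of $a$ that give an admissible posterior mean. We also show that one explicit value of $a$ adapts to both sparsity and smoothness.

Much of the theory of sparse Bayesian learning concerns maximizing the marginal likelihood over $\lambda$ (Faul and Tipping, 2002; Wipf and Rao, 2004; Xiao and Slock, 2026). For the fully Bayesian RVM, Fang and Ghosh (2023) obtained contraction rates under proper global-local priors and conditions on the kernel matrix. Power priors on variance components were studied for propriety by Hobert and Casella (1996). Admissibility of improper hyperpriors was studied by Berger et al. (2005) in exchangeable normal models, using the theory of Brown (1971).

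Prediction bounds for general designs are known for tempered posteriors (Dalalyan and Tsybakov, 2008), for priors that select a model (Castillo et al., 2015; Gao et al., 2020) and for proper continuous priors with a suitably small scale (Song and Liang, 2023). Our sparse bound has the same form as that of Dalalyan and Tsybakov, with a larger leading constant. It holds for the untempered posterior of a scale invariant prior, with unknown error variance and an approximation error allowed. The idea of letting a shape parameter decay polynomially appears in Bhattacharya et al. (2015), for a proper prior on normal means.

Section 2 describes the model and gives the exact finite sample results. Section 3 contains the oracle inequality and the characterization of consistency. Section 4 is a discussion, and the proofs are collected in the Appendix.

## 2. Scale Invariant RVM and its Degrees of Freedom

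Let $K$ be an $n\times m$ matrix with nonzero columns $k_1,\dots,k_m$. In the RVM, $m=n+1$ and $K$ consists of a column of ones and the matrix $(k(x_i,x_j))$. We allow a general $K$, so that several kernels can be used together. The model is

$$
\begin{aligned}
y\mid\beta,\sigma^2&\sim N(K\beta,\sigma^2I),\\
\beta\mid\lambda&\sim N\big(0,\operatorname{diag}(\lambda_1,\dots,\lambda_m)^{-1}\big),\\
\pi(\lambda_j)&\propto\lambda_j^{a-1},\qquad j=1,\dots,m,\\
1/\sigma^2&\sim\mathrm{Gamma}(c,d),
\end{aligned}\tag{2.1}
$$

where $a\in(-1/2,0)$, the shape $c$ and rate $d$ are positive, and $\sigma^2,\lambda_1,\dots,\lambda_m$ are independent a priori. We say that the variance is *known* when the last line is dropped and $\sigma^2$ is fixed at its true value. Write

$$\mu=K\beta,\qquad\alpha=-2a\in(0,1),\qquad\nu=\alpha m .$$

The posterior of $\mu$ does not change when the columns of $K$ are rescaled.

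For $\gamma\in[0,\infty)^m$, let

$$A_\gamma=\sum_j\gamma_jk_jk_j^T,\qquad M_\gamma=(I+A_\gamma)^{-1},\qquad H_\gamma=I-M_\gamma,$$

and let $Z=\int|I+A_\gamma|^{-1/2}\prod_j\gamma_j^{\alpha/2-1}\,d\gamma$. The following elementary criterion shows that there are proper posteriors to study.

**Proposition 2.1.** *The posterior is proper if and only if $Z<\infty$, and then $\nu<n$. If every $r$ columns of $K$ are linearly independent, for some $r\le m$, and $\nu<r$, then $Z<\infty$. In particular, $\nu<1$ is always sufficient.*

**Proof:** Given in the Appendix.

For the Gaussian kernel, each $n\times n$ minor of the RVM matrix is analytic in the covariates and is nonzero when they are far apart. If the covariates have a density, then $r=n$ almost surely. Every fixed $a\in(-1/2,0)$ then gives a proper posterior for large $n$.

From now on we assume that $Z<\infty$. We normalize the prior of the variances $\tau_j=1/\lambda_j$ as $\Pi(d\tau)=Z^{-1}\prod_j\tau_j^{\alpha/2-1}d\tau$, so that

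$$Q(d\gamma)=|I+A_\gamma|^{-1/2}\,\Pi(d\gamma)$$

is a probability measure. For $t>0$ and $F\ge0$,

$$\int F(t\tau)\,\Pi(d\tau)=t^{-\nu/2}\int F(\tau)\,\Pi(d\tau).\tag{2.2}$$

Integrating out $\beta$ and putting $\gamma=\tau/\sigma^2$ gives

$$f(y\mid\sigma^2)=(2\pi)^{-n/2}\sigma^{-(n-\nu)}\int\exp\Big\{-\frac{y^TM_\gamma y}{2\sigma^2}\Big\}Q(d\gamma).\tag{2.3}$$

The same calculation shows that

$$\mu\mid y,\gamma,\sigma^2\sim N(H_\gamma y,\sigma^2H_\gamma),\qquad\frac{2d+y^TM_\gamma y}{\sigma^2}\ \Big|\ y,\gamma\ \sim\chi^2_{n-\nu+2c}.\tag{2.4}$$

We also write $\Pi$ for the induced prior of $\mu$. It satisfies $\int e^{-\|\mu\|^2/2}\Pi(d\mu)=1$, and (2.2) gives

$$\Pi(\mu\in tE)=t^\nu\,\Pi(\mu\in E),\qquad\Pi(\|\mu\|\le r)=\frac{(r^2/2)^{\nu/2}}{\Gamma(1+\nu/2)}.\tag{2.5}$$

Thus the prior scales like Lebesgue measure in dimension $\nu$, and the data contribute $n-\nu$ degrees of freedom to the posterior of $\sigma^2$. The next two theorems carry this analogy further.

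**Theorem 2.1.** *Whether the variance is known or not, for all $y,z\in\mathbb R^n$ and $u>0$,*

$$\Pi\big(\|\mu-z\|^2\le u\sigma^2\mid y\big)\le P(\chi^2_\nu\le u).$$

*Equality holds when $y=z=0$.*

**Proof:** Given in the Appendix.

**Theorem 2.2.** *Suppose that the variance is known and $y\sim N(\mu_0,\sigma^2I)$. Let $\hat\mu=E(\mu\mid y)$ and $R(\mu_0)=E\|\hat\mu-\mu_0\|^2$.*

*(i) For every $\mu_0\in\mathbb R^n$,*

$$R(\mu_0)=\nu\sigma^2-\mu_0^T(E\hat\mu-\mu_0)\qquad\text{and}\qquad R(\mu_0)\ge\nu^2\sigma^2/n.$$

*In particular, $R(0)=\nu\sigma^2$.*

*(ii) If $\nu\le2$, then $\hat\mu$ is admissible under squared error loss, with $\mu_0$ ranging over either the column space of $K$ or $\mathbb R^n$.*

*(iii) If $\nu>2$, then*

$$\tilde\mu=E\Big[\Big(1-\frac{(\nu-2)\sigma^2}{\|\mu\|^2}\Big)\mu\ \Big|\ y\Big]$$

*has strictly smaller risk than $\hat\mu$ at every $\mu_0\in\mathbb R^n$.*

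**Proof:** Given in the Appendix.

**Remark 1.** For the RVM, the posterior mean is admissible exactly when $a\ge-1/(n+1)$. Otherwise it is improved by applying the shrinkage of James and Stein (1961), in dimension $\nu$, to each posterior draw before averaging.

**Remark 2.** Take $a=-1/4$, the midpoint of the interval, and let $y$ be pure noise. The mean squared error per observation is then exactly $\sigma^2(n+1)/(2n)$. Widening the Gaussian kernel does not change this number.

## 3. Scale Invariant Posterior and its Consistency

Theorem 2.1 shows that $\nu$ must be small relative to $n$. We now prove a bound in the other direction. Let $y=\mu_0+\sigma_0\epsilon$ with $\epsilon\sim N(0,I)$, and define the posterior risk

$$\mathcal R=E\big[E(\|\mu-\mu_0\|^2\mid y)\big].$$

It bounds the risk of $\hat\mu$ by Jensen's inequality, and it gives a contraction rate by Markov's inequality. Let $s(\gamma)$ be the number of nonzero coordinates of $\gamma$, and put

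$$\Delta=\log n+\inf_{\gamma\in[0,\infty)^m}\Big\{\frac{\mu_0^TM_\gamma\mu_0}{\sigma_0^2}+\log|I+A_\gamma|+s(\gamma)\log\frac2\alpha\Big\}.$$

Recall that $\mu_0^TM_\gamma\mu_0$ is the minimum of $\|\mu_0-K\beta\|^2+\sum_{\gamma_j>0}\beta_j^2/\gamma_j$ over vectors $\beta$ supported where $\gamma$ is. Taking $\gamma_j=\beta_j^2/\sigma_0^2$ and using Hadamard's inequality gives, for every $\beta$,

$$\Delta\le\log n+\frac{\|\mu_0-K\beta\|^2}{\sigma_0^2}+\sum_{j:\beta_j\ne0}\Big\{\log\frac{2e}\alpha+\log\Big(1+\frac{\|\beta_jk_j\|^2}{\sigma_0^2}\Big)\Big\}.\tag{3.1}$$

**Theorem 3.1.** *Suppose that $n\ge10$, $\nu\le n/2$ and $\|\mu_0\|^2\le B^2n$. For $\eta\in(0,1]$, let $\kappa=1+\log(1/\eta)/\log(e+1/\nu)$. Then*

$$\mathcal R\le C\sigma_0^2\big\{\kappa\Delta+\nu\kappa\log(2\kappa)+\eta m\big\},$$

*where $C$ depends only on $(B,\sigma_0,c,d)$. If the variance is known, then $C$ is an absolute constant and the conditions on $\nu$ and $\mu_0$ are not needed.*

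**Proof:** Given in the Appendix.

With $\eta=\alpha$, the last two terms are $O(\nu\log^2(e/\alpha))$. This matches the lower bound of Theorem 2.1 up to the logarithmic factor.

Now consider the RVM with $x_1,x_2,\dots$ drawn independently from a distribution $P_X$ on $\mathbb R^p$, independently of the errors, and with $\mu_0=(g_0(x_i))_{i\le n}$. We say that the posterior is *consistent at $g_0$* if $\Pi(\|\mu-\mu_0\|^2>tn\mid y)\to0$ in probability for every $t>0$.

Assume that $k$ is bounded and continuous, and that the functions $k(\cdot,x)$, with $x$ in the support of $P_X$, span a dense subspace of $L^2(P_X)$. The Gaussian and Laplace kernels have this property for every $P_X$, because their Fourier transforms are positive.

**Theorem 3.2.** *Fix $k$, $P_X$, $\sigma_0$, $c$ and $d$. Let $a_n\in(-1/2,0)$ be such that the posterior is almost surely proper for all large $n$. The posterior is consistent at every bounded measurable $g_0$ if and only if*

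$$a_n\to0\qquad\text{and}\qquad\log|a_n|=o(n).$$

*If $a_n\not\to0$, then there is no $g_0$ at which it is consistent.*

**Proof:** Given in the Appendix.

The results so far suggest the default value $a=-1/(2m^2)$, for which $\nu=1/m$. Its posterior is always proper, and its posterior mean is admissible when the variance is known. It also has the following guarantees.

**Corollary 3.1.** *Let $m\ge n\ge10$, $a=-1/(2m^2)$ and $\|\mu_0\|^2\le B^2n$. In (i) and (ii), $C$ depends only on $(B,\sigma_0,c,d)$.*

*(i) For every $\beta\in\mathbb R^m$,*

$$\mathcal R\le C\Big\{\|\mu_0-K\beta\|^2+\sigma_0^2\log m+\sigma_0^2\sum_{j:\beta_j\ne0}\log\Big(m+\frac{\|\beta_jk_j\|}{\sigma_0}\Big)\Big\}.$$

*(ii) Let $G$ be a positive semidefinite matrix formed by $n$ columns of $K$, with diagonal entries at most one. For every $t>0$,*

$$\mathcal R\le C\log(m+1/t)\big\{\sigma_0^2+E\|G(G+tI)^{-1}y-\mu_0\|^2\big\}.$$

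*(iii) Let $x_1,\dots,x_n\in[0,1]^p$ be arbitrary. Let $K$ consist of a column of ones and the matrices $(\exp\{-4^l\|x_i-x_j\|^2\})$ for the integers $0\le l\le\log_2n$. If $g_0$ is in the Hölder class $C^r[0,1]^p$, $r>0$, and $\mu_0=(g_0(x_i))_{i\le n}$, then, uniformly in the design,*

$$\mathcal R/n=O\big(n^{-2r/(2r+p)}\log^{p+1}n\big).$$

**Proof:** Given in the Appendix.

Up to logarithms, a single posterior therefore competes with the best sparse fit and with kernel ridge regression at any penalty. With several bandwidths, it attains the minimax rate at every smoothness, again up to logarithms.

## 4. Conclusion and Discussion

Posterior propriety does not settle the choice of an objective prior for the RVM. For the Gaussian kernel, covariates with a density and large $n$, every fixed exponent in the interval found by Dixit and Roy (2021) gives a proper posterior. Yet each of these posteriors spends a fixed fraction of the degrees of freedom on noise. Tipping's exponent $a=0$ is nearly right, since moving it by $1/\{2(n+1)^2\}$ keeps the invariance and gives a proper, adaptive posterior.

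Our results concern the regression function at the observed covariates, and Theorem 2.2 assumes a known variance. We have not determined the best logarithmic factors in Theorem 3.1.

The remedy does not extend to the logistic classification model of Mallick et al. (2005). If $K$ has rank $n$, the vectors $\mu$ whose signs agree with the labels form a cone of positive prior mass, and homogeneity makes that mass infinite. The likelihood, with the latent variables integrated out, is bounded below on this cone. The posterior is therefore improper throughout the interval.

## Appendix

**Notation.** For symmetric matrices, $\le$ is the positive semidefinite order, and for vectors it is the coordinatewise order. The standard normal density on $\mathbb R^n$ is $\phi$. For $T\subset\{1,\dots,m\}$, $\#T$ is its size and $P_T$ is the orthogonal projection onto the span of $\{k_j:j\in T\}$. The constant $C$ may change from line to line.

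We use two elementary facts. The first is the monotonicity behind Lemma 1 of Dixit and Roy (2021):

$$\gamma\ge\gamma'\quad\Longrightarrow\quad M_\gamma\le M_{\gamma'}.\tag{A.1}$$

The second is that, with $A^{(j)}_\gamma=A_\gamma-\gamma_jk_jk_j^T$,

$$|I+A_\gamma|=|I+A_\gamma^{(j)}|\,(1+X_j),\qquad X_j=\gamma_jk_j^T(I+A_\gamma^{(j)})^{-1}k_j.\tag{A.2}$$

Our first lemma gives a probabilistic meaning to the integral in their Lemma 2.

**Lemma 1.** *Under $Q$, the variable $X_j$ is independent of $(\gamma_i)_{i\ne j}$, and $X_j/(1+X_j)$ has the $\mathrm{Beta}(\alpha/2,(1-\alpha)/2)$ distribution, whose mean is $\alpha$. Moreover, for every $\gamma^*\in[0,\infty)^m$,*

$$Q(\gamma\ge\gamma^*)\ge(\alpha/2)^{s(\gamma^*)}|I+A_{\gamma^*}|^{-1/2}.$$

**Proof:** By (A.2), the conditional density of $X_j$ given $(\gamma_i)_{i\neq j}$ is $x^{\alpha/2-1}(1+x)^{-1/2}/b_\alpha$, where

$$b_\alpha=\frac{\Gamma(\alpha/2)\,\Gamma((1-\alpha)/2)}{\sqrt\pi}\le\frac4{\alpha(1-\alpha)}.$$

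This proves the first assertion. It also gives, for $t\ge0$,

$$Q(X_j\ge t)\ge\frac1{b_\alpha}\int_t^\infty(1+x)^{(\alpha-3)/2}dx\ge\frac\alpha2(1+t)^{-1/2}.$$

Relabel the columns so that $\gamma^*$ has support $\{1,\dots,s\}$. Put

$$E_j=\{\gamma_i\ge\gamma_i^*\text{ for all }i\le j\},\qquad A_j^*=\sum_{i\le j}\gamma_i^*k_ik_i^T,\qquad t_j=\gamma_j^*k_j^T(I+A^*_{j-1})^{-1}k_j.$$

On $E_{j-1}$ we have $A_\gamma^{(j)}\ge A^*_{j-1}$, so $X_j\ge t_j$ implies $\gamma_j\ge\gamma_j^*$. By independence,

$$Q(E_j)\ge Q(E_{j-1})\,(\alpha/2)(1+t_j)^{-1/2}.$$

Multiply these inequalities and use $\prod_{j\le s}(1+t_j)=|I+A_{\gamma^*}|$. ∎

For a given $\gamma$, let $L$ be the $m\times m$ matrix with entries $\sqrt{\gamma_i\gamma_j}\,k_i^Tk_j$. Its principal minors $|L_T|$ sum to $|I+L|=|I+A_\gamma|$. We may therefore define a random set $S$ by

$$\Pr\nolimits_\gamma(S=T)=|L_T|/|I+A_\gamma|.$$

This is a determinantal point process: $\Pr_\gamma(T\subset S)$ is the principal minor of $L(I+L)^{-1}$ indexed by $T$ (Kulesza and Taskar, 2012, Theorem 2.2). Part (i) of the next lemma is known; see Dereziński et al. (2020).

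**Lemma 2.** *(i) $E_\gamma P_S=H_\gamma$, and hence $E_\gamma\#S=\operatorname{tr}H_\gamma$.*

*(ii) For every $\ell>0$, $\int E_\gamma(e^{\ell\#S})\,Q(d\gamma)\le\exp(\nu e^\ell)$.*

**Proof:** (i) Append a column $z$ with weight one and sum the principal minors again. This gives

$$|I+A_\gamma|(1+z^TM_\gamma z)=|I+A_\gamma+zz^T|=\sum_T|L_T|\big(1+\|(I-P_T)z\|^2\big).$$

Hence $E_\gamma(I-P_S)=M_\gamma$. The columns in $S$ are almost surely linearly independent, so $\operatorname{tr}P_S=\#S$.

(ii) Let $j\in T$ and $T'=T\setminus\{j\}$. By (A.2), $\Pr_\gamma(j\in S)=X_j/(1+X_j)$. The conditional probability $\Pr_\gamma(T'\subset S\mid j\in S)$ does not depend on $\gamma_j$, which is a common factor of all the minors involved. It is at most $\Pr_\gamma(T'\subset S)$, by Fischer's determinant inequality. Lemma 1 now gives

$$\int\Pr\nolimits_\gamma(T\subset S)\,dQ=\alpha\int\Pr\nolimits_\gamma(T'\subset S\mid j\in S)\,dQ\le\alpha\int\Pr\nolimits_\gamma(T'\subset S)\,dQ.$$

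By induction, the left side is at most $\alpha^{\#T}$. The integral in (ii) is therefore at most $\sum_T(\alpha e^\ell)^{\#T}=(1+\alpha e^\ell)^m\le\exp(\nu e^\ell)$. ∎

### Proof of Proposition 2.1

Write $\gamma=tw$, where $t=\sum_j\gamma_j$ and $w$ lies in the unit simplex. Then

$$\prod_j\gamma_j^{\alpha/2-1}d\gamma=t^{\nu/2-1}dt\;\omega(dw)\tag{A.3}$$

for a finite measure $\omega$. Since $|I+tA_w|=O(t^n)$ as $t\to\infty$, finiteness of $Z$ forces $\nu<n$. The right side of (2.3) is then at most a constant times a positive power of $1/\sigma^2$, which is integrable under the Gamma prior. If $Z=\infty$, the marginal density is infinite, because $y^TM_\gamma y\le\|y\|^2$.

Suppose that every $r$ columns are linearly independent. There is $\varepsilon>0$ such that $|I+A_\gamma|\ge\prod_{j\in T}(1+\varepsilon\gamma_j)$ whenever $\#T=r$. Taking the geometric mean over these $T$ gives

$$Z\le\Big(\int_0^\infty x^{\alpha/2-1}(1+\varepsilon x)^{-r/(2m)}dx\Big)^m,$$

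which is finite when $\alpha<r/m$. ∎

### Proof of Theorem 2.1

It is enough to prove the result conditionally on $\sigma$ and on the direction $w$ in (A.3). By scaling, take $\sigma=1$. For almost every $w$, the function $t^{\nu/2-1}|I+tA_w|^{-1/2}$ is integrable. Let $q(t)$ be the probability density proportional to it. The posterior density of $t$ given $w$ is proportional to $q(t)g(t)$, where $g(t)=\exp(-y^TM_{tw}y/2)$ is nondecreasing by (A.1).

A centered normal law gives a translated ball no more mass than the centered ball of the same radius (Anderson, 1955). By (2.4),

$$\Pi(\|\mu-z\|^2\le u\mid y,t,w)\le\varphi(t):=P\big(\|N(0,H_{tw})\|^2\le u\big).$$

The eigenvalues of $H_{tw}$ are nondecreasing in $t$, so $\varphi$ is nonincreasing. Thus $\varphi$ and $g$ have nonpositive covariance under $q$, and

$$\Pi(\|\mu-z\|^2\le u\mid y,w)\le\frac{\int\varphi gq}{\int gq}\le\int\varphi q=\Pi(\|\mu\|^2\le u\mid y=0,w).$$

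Given $w$, the prior of $\mu$ is proportional to $\int N(0,tA_w)\,t^{\nu/2-1}dt$. This measure is homogeneous of degree $\nu$, and $e^{-\|\mu\|^2/2}$ is integrable under it. The prior density of $r=\|\mu\|$ is therefore proportional to $r^{\nu-1}$. When $y=0$, its posterior density is proportional to $r^{\nu-1}e^{-r^2/2}$, so $\|\mu\|^2\sim\chi^2_\nu$. ∎

### Proof of Theorem 2.2

By scaling, take $\sigma=1$. Let $q=0$, or let $q=2$ if $\nu>2$. By (2.5),

$$\int\|\mu\|^{-q}\phi(y-t\mu)\,\Pi(d\mu)=t^{q-\nu}\int\|\mu\|^{-q}\phi(y-\mu)\,\Pi(d\mu).$$

Differentiating at $t=1$ and writing $\psi=\mu/\|\mu\|^q$, we get

$$E\{\psi^T(\mu-y)\mid y\}=(\nu-q)E(\|\mu\|^{-q}\mid y).\tag{A.4}$$

The function $\bar\psi(y)=E(\psi\mid y)$ is smooth, with Jacobian $\operatorname{Cov}(\psi,\mu\mid y)$. Both grow at most polynomially. Indeed, $E(\|\mu\|^2\mid y)\le\|y\|^2+n$ by (2.4), and Theorem 2.1 gives $E(\|\mu\|^{-2}\mid y)\le1/(\nu-2)$ when $\nu>2$.

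In what follows, $E$ averages over $y$ and then over a posterior draw $\mu$. Gaussian integration by parts (Stein, 1981) gives $E\,\bar\psi^T(y-\mu_0)=E\,\psi^T(\mu-\hat\mu)$. Adding $E\,\bar\psi^T(\hat\mu-y)$ to both sides and using (A.4) yields

$$E\,\bar\psi^T(\hat\mu-\mu_0)=(\nu-q)\,E\|\mu\|^{-q}.\tag{A.5}$$

*Part (i).* For $q=0$, (A.5) reads $E\,\hat\mu^T(\hat\mu-\mu_0)=\nu$, which is the stated identity. Theorem 2.1 with $z=\hat\mu$ gives

$$E\,(\hat\mu-\mu_0)^T(y-\mu_0)=E\|\mu-\hat\mu\|^2\ge\nu.$$

By the Cauchy–Schwarz inequality, $nR(\mu_0)\ge\nu^2$.

*Part (iii).* For $q=2$ we have $\tilde\mu=\hat\mu-(\nu-2)\bar\psi$ and $\|\bar\psi\|^2\le E(\|\mu\|^{-2}\mid y)$. By (A.5),

$$E\|\tilde\mu-\mu_0\|^2-R(\mu_0)=(\nu-2)^2\big\{E\|\bar\psi\|^2-2E\|\mu\|^{-2}\big\}\le-(\nu-2)^2E\|\mu\|^{-2}<0.$$

*Part (ii).* We use the method of Blyth (1951). The prior density can be infinite along hyperplanes, so the flatness condition of Brown and Hwang (1982) is not available. We compare two posterior draws instead, in the spirit of Eaton (1992).

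For $J\ge1$, let $h(\mu)=\{1-J^{-1}\log(1+\|\mu\|)\}_+$. The prior $h^2\Pi$ is finite and compactly supported, and its Bayes rule is $\hat\mu+\operatorname{Cov}(h^2,\mu\mid y)/E(h^2\mid y)$. Let $f(y)=\int\phi(y-\mu)\Pi(d\mu)$. Under $h^2\Pi$, the integrated risk of $\hat\mu$ exceeds the minimum by

$$D_J=\int\frac{\|\operatorname{Cov}(h^2,\mu\mid y)\|^2}{E(h^2\mid y)}f(y)\,dy.$$

Let $\mu,\mu'$ be independent posterior draws, and write $h=h(\mu)$ and $h'=h(\mu')$. The covariance equals $\frac12E\{(h+h')(h-h')(\mu-\mu')\mid y\}$. The Cauchy–Schwarz inequality and symmetry give

$$D_J\le2\int E\big\{(h-h')^2\|\mu-\mu'\|^2\,1(\|y-\mu'\|\le\|y-\mu\|)\mid y\big\}f(y)\,dy.$$

Put $\rho=1+2\|y-\mu\|$. On the indicated event, $\|\mu-\mu'\|\le\rho-1$. Every point $z$ on the segment from $\mu$ to $\mu'$ then satisfies $1+\|\mu\|\le\rho(1+\|z\|)$. Hence

$$|h-h'|\le\frac{\rho^2}{J(1+\|\mu\|)}\,1(\|\mu\|\le\rho e^J).$$

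Under the measure $f(y)\,dy\,\Pi(d\mu\mid y)=\Pi(d\mu)\,\phi(y-\mu)\,dy$, the vector $y-\mu$ is standard normal for each $\mu$. Let $E_\rho$ denote expectation under the resulting law of $\rho$. By (2.5) and $\nu\le2$,

$$D_J\le\frac C{J^2}E_\rho\Big[\rho^6\int_0^{\rho e^J}\frac{r^{\nu-1}}{(1+r)^2}dr\Big]\le\frac C{J^2}E_\rho\big[\rho^6(1+J+\log\rho)\big]\longrightarrow0.$$

Suppose that an estimator $\mu^\dagger$ has risk at most that of $\hat\mu$ on the column space of $K$. There the risk of $(\mu^\dagger+\hat\mu)/2$ is at most $R(\mu_0)-\frac14E_{\mu_0}\|\mu^\dagger-\hat\mu\|^2$. It follows that

$$4D_J\ge\int h(\mu_0)^2\,E_{\mu_0}\|\mu^\dagger-\hat\mu\|^2\,\Pi(d\mu_0).$$

The right side is nondecreasing in $J$, so it is zero. Thus $\mu^\dagger=\hat\mu$ almost everywhere. ∎

### Proof of Theorem 3.1

Dividing $y$ by $\sigma_0$, and changing $B$ and $d$ accordingly, we may take $\sigma_0=1$. Let $\mathbb P$ be the joint law obtained by drawing $y$ from $N(\mu_0,I)$ and then $(\tau,\sigma,\mu)$ from the posterior. Expectations are under $\mathbb P$.

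*Step 1: large values of $\sigma$.* By (2.4), $\sigma^2\le(2d+\|y\|^2)/\chi$, where $\chi$ is independent of $y$ and is chi-square with at least $n/2\ge5$ degrees of freedom. Hence $E\sigma^4\le C$, and there is a constant $v\ge1$ with $\mathbb P(\sigma^2>v)\le Ce^{-n/C}$. Also by (2.4),

$$E(\|\mu-\mu_0\|^2\mid y,\tau,\sigma)\le2\|y\|^2+2\|\mu_0\|^2+n\sigma^2.$$

Therefore $\mathcal R<\infty$, and the Cauchy–Schwarz inequality gives

$$E\{\|\mu-\mu_0\|^2\,1(\sigma^2>v)\}\le C.\tag{A.6}$$

If the variance is known, we simply take $v=1$.

*Step 2: the marginal density.* Let $f(y)$ be the integral of (2.3) against the prior of $\sigma^2$. The interval $1\le\sigma^2\le1+1/n$ has prior probability at least $1/(Cn)$, and $\sigma^{\nu-n}\ge e^{-1/2}$ on it. By (A.1) and Lemma 1, for every $\gamma$,

$$f(y)\ge\frac{(2\pi)^{-n/2}}{Cn}\,(\alpha/2)^{s(\gamma)}\,|I+A_\gamma|^{-1/2}\,e^{-y^TM_\gamma y/2}.\tag{A.7}$$

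Since $E(y^TM_\gamma y-\|\epsilon\|^2)\le\mu_0^TM_\gamma\mu_0$, there is a constant $C_0\ge0$ such that

$$E\log\{\phi(y-\mu_0)/f(y)\}\le\Delta+C_0.$$

The logarithm is integrable, by (A.7) and the bound $f(y)\le f(0)$.

*Step 3: a change of measure.* Put

$$\delta=\frac1{48v\kappa},\qquad\ell=3+\log(e+1/\nu),\qquad\Lambda=1+\log(1/\eta),\qquad V=\Delta+C_0+\frac\nu2\log\frac8\delta.$$

Given all the other variables, draw $S$ from $\Pr_{\delta\tau}$, and write $\bar s=E\#S$.

Let $\mathbb M$ be the $\sigma$-finite joint measure of $(\tau,\sigma,\mu,S,y)$ under the model (2.1), with the prior normalized as in Section 2. Then $d\mathbb P/d\mathbb M=\phi(y-\mu_0)/f(y)$. Jensen's inequality gives the usual entropy bound

$$EF\le\Delta+C_0+\log\int e^F\,d\mathbb M\tag{A.8}$$

for every $F$ whose expectation is defined. We apply it three times. To control the infinite mass of $\mathbb M$, we use that, for $t>0$ and every covariance matrix $A'\ge A_\tau$,

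$$\int e^{-t\|\mu-\mu_0\|^2/2}\,N(d\mu;0,A')\le|I+A_{t\tau}|^{-1/2}.\tag{A.9}$$

By (2.2), the map $\tau\mapsto t\tau$ carries $|I+A_{t\tau}|^{-1/2}\Pi(d\tau)$ to $t^{-\nu/2}Q$.

First take $F=\ell\#S-\delta\|\mu-\mu_0\|^2/2$. By (A.8), (A.9) and Lemma 2(ii),

$$\ell\bar s\le V+\nu e^\ell+\delta\mathcal R/2.\tag{A.10}$$

Next, let $\tilde P_T$ be the projection onto the span of $\mu_0$ and $\{k_j:j\in T\}$, and define

$$W(z)=\max_T\big\{\|\tilde P_Tz\|^2/4-\Lambda\#T-1\big\}.$$

Since $Ee^{\chi^2_r/4}=2^{r/2}$, we have $Ee^{W(\epsilon)}\le\sum_T\eta^{\#T}\le e^{\eta m}$. Under $\mathbb M$, the vector $\epsilon'=(y-\mu)/\sigma$ is standard normal given $(\tau,\sigma,\mu,S)$. Using Jensen's inequality for $\epsilon$, and (A.8) with $F=W(\epsilon')-\delta\|\mu-\mu_0\|^2/2$, we get

$$EW(\epsilon)\le\eta m,\qquad EW(\epsilon')\le V+\eta m+\delta\mathcal R/2.\tag{A.11}$$

Finally take

$$F=\frac\delta4\mu^TM_{\delta\tau}\mu-\frac12\operatorname{tr}H_{\delta\tau}-\frac\delta{16}\|\mu-\mu_0\|^2.$$

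Under $\mathbb M$ and given $\tau$, write $\mu=A_\tau^{1/2}\xi$ with $\xi$ standard normal. The first term of $F$ is then $\xi^TH_{\delta\tau}\xi/4$. Weighting the law of $\mu$ by the exponential of this term gives a multiple of a centered normal law with covariance at least $A_\tau$. The multiple is $|I-H_{\delta\tau}/2|^{-1/2}\le\exp(\operatorname{tr}H_{\delta\tau}/2)$. So (A.9) with $t=\delta/8$ gives $\int e^Fd\mathbb M\le(8/\delta)^{\nu/2}$. By (A.8) and Lemma 2(i),

$$E\|(I-P_S)\mu\|^2=E\,\mu^TM_{\delta\tau}\mu\le\frac{\mathcal R}4+\frac{4V+2\bar s}\delta.\tag{A.12}$$

*Step 4: conclusion.* We have $\mu-\mu_0=\epsilon-\sigma\epsilon'$ and $(I-\tilde P_S)\mu_0=0$. On the event $\sigma^2\le v$,

$$
\begin{aligned}
\|\mu-\mu_0\|^2&=\|\tilde P_S(\epsilon-\sigma\epsilon')\|^2+\|(I-\tilde P_S)\mu\|^2\\
&\le8v\{W(\epsilon)+W(\epsilon')+2\Lambda\#S+2\}+\|(I-P_S)\mu\|^2.
\end{aligned}
$$

The last expression is nonnegative everywhere. By (A.6), (A.11) and (A.12),

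$$\mathcal R\le C+16v\eta m+\Big(8v+\frac4\delta\Big)V+\Big(4v\delta+\frac14\Big)\mathcal R+\Big(16v\Lambda+\frac2\delta\Big)\bar s.$$

Since $\Lambda/\ell\le\kappa$ and $\ell\ge4$, (A.10) bounds the last term by

$$\Big(16v\kappa+\frac1{2\delta}\Big)\Big(V+\nu e^\ell+\frac{\delta\mathcal R}2\Big).$$

The total coefficient of $\mathcal R$ on the right is at most $\frac12+12v\kappa\delta=\frac34$. Hence $\mathcal R\le C\{\kappa(V+\nu e^\ell)+\eta m\}$. The theorem follows, because $\nu e^\ell=e^3(e\nu+1)$, $\Delta\ge1$ and $V\le C\{\Delta+\nu\log(2\kappa)\}$. ∎

### Proof of Theorem 3.2

Take $\sigma_0=1$. Let $\mathbb P$ be as in the previous proof, now also averaged over the covariates. Consistency means that $\|\mu-\mu_0\|^2/n\to0$ in $\mathbb P$-probability.

*Sufficiency.* The map $x\mapsto k(\cdot,x)$ is continuous into $L^2(P_X)$, and $\{x_j\}$ is almost surely dense in the support of $P_X$. The finite sums $g=\sum_j\beta_jk(\cdot,x_j)$ with rational coefficients are therefore almost surely dense in $L^2(P_X)$. There are countably many of them, and each involves finitely many $x_j$. So, almost surely, for all of them,

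$$\frac1n\sum_{i\le n}\{g_0(x_i)-g(x_i)\}^2\to\|g_0-g\|^2_{L^2(P_X)}.$$

For a fixed $g$, the sum in (3.1) is $O(\log n+\log(1/\alpha))=o(n)$. Hence $\Delta/n\to0$ almost surely. Also $\nu=o(n)$. Apply Theorem 3.1, conditionally on the covariates, with a fixed $\eta$. Then $\kappa\le1+\log(1/\eta)$ is bounded, so $\limsup\mathcal R/n\le C\eta$ almost surely. Letting $\eta\to0$ proves consistency.

*Necessity of $a_n\to0$.* Suppose that the posterior is consistent at some $g_0$. Given $(y,\beta,\lambda)$, the ratio $(2d+\|y-\mu\|^2)/\sigma^2$ has the $\chi^2_{n+2c}$ distribution. Consistency gives $\|y-\mu\|^2/n\to1$, so $\sigma^2\to1$ in $\mathbb P$-probability. Thus, for every $t>0$, Theorem 2.1 gives

$$P(\chi^2_\nu\le tn)\ge\mathbb P(\|\mu-\mu_0\|^2\le tn\sigma^2)\to1.$$

This forces $\nu/n\to0$, that is, $a_n\to0$.

*Necessity of $\log|a_n|=o(n)$.* Suppose that $\alpha\le e^{-\zeta n}$ along a subsequence, for some $\zeta>0$. We work along it and take $g_0\equiv\sqrt\zeta$. By (A.7) with $\gamma=0$,

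$$\frac{\phi(y-\mu_0)}{f(y)}\le Cn\exp\{\zeta n/2+\mu_0^T\epsilon\}.$$

This is at most $Cne^{3\zeta n/4}$ with probability tending to one.

Let $r=\|\mu_0\|/2=\sqrt{\zeta n}/2$. The ball $\|\mu-\mu_0\|\le r$ lies in the shell $r\le\|\mu\|\le3r$. By (2.5), its prior mass is $O(r^\nu(3^\nu-1))=O(\nu)$, uniformly in the covariates. The change of measure from $\mathbb P$ to $\mathbb M$ now gives

$$\mathbb P(\|\mu-\mu_0\|\le r)\le o(1)+Cne^{3\zeta n/4}\,\nu\to0.$$

The posterior is therefore inconsistent at $g_0$. ∎

### Proof of Corollary 3.1

Take $\sigma_0=1$. With $\nu=\eta=1/m$ we have $\kappa\le2$, so Theorem 3.1 gives $\mathcal R\le C\Delta$. Part (i) now follows from (3.1).

*Part (ii).* Let $\gamma_j=t^{-2}$ on the columns of $G$ and $\gamma_j=0$ elsewhere, so that $A_\gamma=G^2/t^2$. Draw $S$ from $\Pr_\gamma$ and put $\gamma_j'=n^2\gamma_j1(j\in S)$. The nonzero eigenvalues of $A_{\gamma'}$ are those of $n^2L_S$, and they are at most $n^4/t^2$. Hence

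$$\mu_0^TM_{\gamma'}\mu_0\le\|(I-P_S)\mu_0\|^2+\frac{\|\mu_0\|^2}{n^2}\operatorname{tr}L_S^{-1},\qquad\log|I+A_{\gamma'}|\le\#S\,\log(1+n^4/t^2).$$

Summing over subsets $T$ of the columns of $G$, Cramer's rule gives

$$E_\gamma\operatorname{tr}L_S^{-1}\le\sum_T\sum_{j\in T}\frac{|L_{T\setminus\{j\}}|}{|I+L|}\le n.$$

Insert $\gamma'$ in the definition of $\Delta$ and average over $S$. By Lemma 2(i),

$$\Delta\le\log n+B^2+\mu_0^TM_\gamma\mu_0+C\log(m+1/t)\operatorname{tr}H_\gamma.$$

Since $(G+tI)^2\le2(G^2+t^2I)$ and these matrices commute with $G$,

$$\mu_0^TM_\gamma\mu_0+\operatorname{tr}H_\gamma\le2\|t(G+tI)^{-1}\mu_0\|^2+2\operatorname{tr}\{G^2(G+tI)^{-2}\}.$$

The right side is twice the risk of the ridge estimator.

*Part (iii).* Apply (ii) with $t=1$ and the matrix $G$ of bandwidth $h=2^{-l}\asymp n^{-1/(2r+p)}$. By Lemma 4.3 of van der Vaart and van Zanten (2009), for small $h$ the reproducing kernel Hilbert space $\mathcal H$ of this kernel contains a function $g$ with

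$$\|g-g_0\|_\infty\le Ch^r,\qquad\|g\|_{\mathcal H}^2\le Ch^{-p}.$$

The vector $(g(x_i))$ equals $G^{1/2}u$ for some $u$ with $\|u\|\le\|g\|_{\mathcal H}$. The squared bias of the ridge estimator is therefore $O(nh^{2r}+h^{-p})$.

For the variance, split $[0,1]^p$ into $h^{-p}$ cubes of side $h$. On the complex polydisc of radius $h$ about the center of a cube, the analytic extension of $x\mapsto\exp(-\|x-x_j\|^2/h^2)$ is bounded by $e^p$. By Cauchy's estimates, its Taylor polynomial of degree $C\log n$ has error at most $1/n$ on the cube. So $G$ is within Frobenius distance one of a matrix of rank $O(h^{-p}\log^pn)$. The squares of the eigenvalues of $G$ beyond that rank sum to at most one, and hence

$$\operatorname{tr}\{G^2(G+I)^{-2}\}=O(h^{-p}\log^pn).$$

Since $\log m=O(\log n)$, the result follows. ∎
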